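\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{hess}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\hk}{\hat\kappa}

\begin{document}

\title{The Worst-Case Complexity of Riemannian AdaGrad-Norm on Convex Functions, With and Without a Curvature Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how curvature affects the Riemannian AdaGrad-Norm method (MAdaGrad) on geodesically convex functions with $L$-Lipschitz gradient. For sectional curvature at least $\kappa<0$, Bento, Grapiglia, Louzeiro and Zhang bounded the number of iterations needed for accuracy $\epsilon$ by $\mathcal{O}(\epsilon^{-1})$, with a constant that is exponential in $\sqrt{|\kappa|}$. We improve this to $\mathcal{O}((1+|\kappa|)\epsilon^{-1})$. We also remove the curvature assumption: on every complete manifold the function values converge to the optimum, and $\exp(\mathcal{O}(\epsilon^{-1}))$ iterations suffice. Both bounds are attained in dimension two whenever the first stepsize exceeds $2/L$. In that regime the worst-case complexity is of order $\epsilon^{-1}\min\{1+|\kappa|,\exp(\Theta(\epsilon^{-1}))\}$, uniformly in $\kappa\in[-\infty,0]$. Finally, the optimality gaps $h_k$ always satisfy $\sum_k h_k/k<\infty$, and every nonincreasing sequence with this property is, up to a constant factor, a lower bound for the gaps of one fixed problem on a Hadamard surface.
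\end{abstract}

\noindent{\bf Key words:} Riemannian Optimization $\cdot$ Adaptive Methods $\cdot$ Geodesic Convexity $\cdot$ Worst-Case Complexity $\cdot$ Lower Bounds\\
\noindent{\bf AMS subject classification:} 65K05 $\cdot$ 68Q25 $\cdot$ 90C25 $\cdot$ 53C20

\section{Introduction}

\subsection{Motivation and Contributions}

Let $f$ be a convex function with $L$-Lipschitz gradient on a complete Riemannian manifold $M$, and let $q$ be a minimizer, with value $f^*$. Bento, Grapiglia, Louzeiro and Zhang \cite{BGLZ} proposed to minimize $f$ by the iteration
\[
\beta_{k+1}=\beta_k+\|\grad f(x_k)\|^2,\qquad
x_{k+1}=\exp_{x_k}\Big(-\frac{\eta}{\sqrt{\beta_{k+1}}}\grad f(x_k)\Big),
\]
with $\beta_0=0$ and $\eta>0$ arbitrary. This method, MAdaGrad, uses one exponential map per iteration and needs neither function values nor $L$. Write
\begin{equation}\label{eq:data}
\begin{gathered}
R=d(x_0,q),\qquad \Delta=f(x_0)-f^*,\qquad G=\|\grad f(x_0)\|,\\
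T_f(\epsilon)=\inf\{k: f(x_k)-f^*\le\epsilon\}.
\end{gathered}
\end{equation}
When the sectional curvature is at least $\kappa<0$, Theorem 4.4 of \cite{BGLZ} gives
\begin{equation}\label{eq:old}
T_f(\epsilon)\le\Big(L+\frac{2\Delta}{\eta^2}+\frac{\eta^2L^3}{G^2}\Big)\frac{R^2+\varrho\,\mathcal K}{2\epsilon},
\end{equation}
with explicit constants that satisfy $\varrho\ge\eta^2(\eta L/G)^3$ and $\mathcal K\ge\frac12\sinh^2\sqrt{|\kappa|\varrho}$. Thus \eqref{eq:old} grows exponentially in $\sqrt{|\kappa|}$ and in a power of $\eta L/G$, and it gives no information when the curvature is unbounded below. We determine how much of this dependence belongs to the method itself. Set
\begin{equation}\label{eq:BS}
B=6\eta L+\frac{2\Delta}{\eta},\qquad S=\eta^2\Big(1+2\log\frac BG\Big).
\end{equation}
Our results concern the unmodified method.

\begin{enumerate}
\item[(a)] \emph{No curvature assumption} (Theorem \ref{thm:free}). On every complete manifold $f(x_k)\to f^*$, and
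\[
T_f(\epsilon)\le\Big(\frac{BR}{\epsilon}\Big)^2e^{4\eta B/\epsilon},\qquad \sum_{k\ge1}\frac{f(x_k)-f^*}{k}\le 2B(R+\sqrt S).
\]
\item[(b)] \emph{Curvature at least $\kappa$} (Theorem \ref{thm:curv}). We replace \eqref{eq:old} by
\[
T_f(\epsilon)\le\Big(3L+\frac{\Delta}{\eta^2}\Big)\frac{\big(\sqrt{R^2+S}+\sqrt{|\kappa|}\,S\big)^2}{\epsilon},
\]
which grows linearly in $|\kappa|$ and depends on $G$ only through a logarithm.
\item[(c)] \emph{Matching lower bounds} (Theorem \ref{thm:main}). Fix $G<\eta L/2$ and put $X=\eta^2L/\epsilon$. Over problems with $R\le\eta$, the largest value of $T_f(\epsilon)$ is of order
\[
X\min\big\{1+|\kappa|\eta^2,\ e^{\Theta(X)}\big\}
\]
for large $X$, uniformly in $\kappa\in[-\infty,0]$. The constants depend only on $G/(\eta L)$. In addition, the curvature term in (b), including its squared logarithm, is attained up to an absolute constant on the hyperbolic plane (Theorem \ref{thm:hyp}).
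\item[(d)] \emph{Rates on a fixed problem} (Theorem \ref{thm:single}). The series bound in (a) characterizes the possible rates. For example, for each $p>1$ there is a smooth problem on a Hadamard surface with $f(x_k)-f^*\ge c/\log^p(k+1)$ for all $k\ge1$.
\end{enumerate}

The upper bounds hold for all $\eta$ and $x_0$. The condition $G<\eta L/2$ in the lower bounds says that the first stepsize $\eta/G$ exceeds $2/L$. A user who does not know $L$ cannot exclude this case, and it is the case in which the stepsize has to adapt. We make no claim of sharpness when $G\ge\eta L/2$.

\subsection{Related Literature}

In Euclidean space, Ward, Wu and Bottou \cite{WWB} analysed AdaGrad-Norm by splitting the run at the first stepsize below $1/L$, and by bounding the sum of squared step lengths by a logarithm. Liu, Nguyen, Ene and Nguyen \cite{LNEN} obtained explicit $\mathcal O(1/k)$ bounds for unconstrained convex problems by telescoping squared distances. We use all three devices.

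On manifolds, the basic distance inequality is due to Zhang and Sra \cite{ZS}. Exponential constants like those in \eqref{eq:old} appear in the analysis of the gradient method in \cite{FLP}. Mart\'inez-Rubio, Roux and Pokutta \cite{MRP} obtained polynomial constants, for stepsizes tuned to the problem, by first bounding the distance from the iterates to a minimizer. Our proof of (b) follows that plan. Other adaptive rules are studied in \cite{AM,DSN,Park}, and stochastic Riemannian AdaGrad-Norm is analysed for nonconvex objectives in \cite{gen}. Shu, Jiang, Shi and Wang \cite{Shu} give a rate $\widetilde{\mathcal O}(1/k)$ for a modified gradient method on Hadamard manifolds without a lower curvature bound. By (d), MAdaGrad has no such guarantee.

Lower bounds caused by negative curvature were proved by Hamilton and Moitra \cite{HM}, by Criscitiello and Boumal \cite{CB22,CB23}, and for Lipschitz functions by Criscitiello \cite{Cr}. Those results apply to whole classes of algorithms, whereas ours apply to one method. We borrow two ideas from them: prescribing gradients at well-separated points by local perturbations \cite{CB22}, and replacing affine functions by distances to totally geodesic submanifolds \cite{CB23}. To our knowledge, \eqref{eq:old} is the best previous bound for MAdaGrad on convex functions over curved manifolds, and no curvature-dependent lower bound specific to this method was known.

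\subsection{Contents}

Section \ref{sec:pre} collects the geometric tools. Section \ref{sec:alg} states the method and estimates its steps. The upper bounds are proved in Section \ref{sec:upper}, and the problems that attain them are constructed in Section \ref{sec:lower}.

\section{Preliminary}\label{sec:pre}

Every manifold below is complete, connected and of finite dimension, and $K$ denotes its sectional curvature. For $\kappa\le0$ we put $\hk=\sqrt{|\kappa|}$. A function is \emph{convex} if it is convex along every geodesic. Its gradient is \emph{$L$-Lipschitz} if $\|P_\gamma\grad f(x)-\grad f(y)\|\le L\,d(x,y)$, where $P_\gamma$ is parallel transport along any geodesic $\gamma$ from $x$ to $y$. In that case \cite[Lemma 3.1]{BGLZ}
\begin{equation}\label{eq:descent}
f(\exp_xv)\le f(x)+\langle\grad f(x),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
In the notation \eqref{eq:data}, this implies $G^2/(2L)\le\Delta\le LR^2/2$.

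\begin{lemma}\label{lem:trig}
Suppose that $K\ge\kappa$, with $\kappa\le 0$. Let $v,w\in T_xM$ and $q=\exp_xw$, where $\|w\|=d(x,q)$. Then
\[
d^2(\exp_xv,q)\le\|w\|^2-2\langle v,w\rangle+(1+\hk\|w\|)\|v\|^2 .
\]
\end{lemma}
\begin{proof}
The hinge form of Toponogov's theorem \cite[Theorem 2.2]{CE} requires only one side to be minimal, and it reduces the claim to the plane of constant curvature $\kappa$. There the inequality holds with $\hk\|w\|\coth(\hk\|w\|)$ as the coefficient of $\|v\|^2$ \cite[Lemma 5]{ZS}. Now use $t\coth t\le1+t$.
\end{proof}

Fix a smooth $\psi:\mathbb R\to\mathbb R$ with $0\le\psi''\le1$, $\psi(t)=0$ for $t\le0$, and $\psi(t)=t-1$ for $t\ge2$. One obtains it by integrating twice a bump of mass one that is symmetric about $1$. For $r>0$ put $\psi_r(t)=r\psi(t/r)$ and $\Psi_r(t)=\int_0^t\psi_r$. Then
\[
0\le\psi_r'\le1,\qquad 0\le\psi_r''\le1/r,\qquad \psi_r(t)\ge\max\{0,t-r\},
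\]
with equality in the last relation unless $0<t<2r$.

A \emph{Hadamard surface} is a simply connected two-dimensional manifold with $K\le0$. On such a surface, a smooth function with $0\le\hess f\le L$ is convex and has $L$-Lipschitz gradient. A complete geodesic cuts the surface into two components, whose closures we call \emph{half-planes}. For a half-plane $H$ let $\sigma_H=d(\cdot,M\setminus H)$.

\begin{lemma}\label{lem:half}
Let $H$ be a half-plane in a Hadamard surface, and suppose that $K\ge-\lambda^2$ on $H$, with $\lambda\ge0$. Then $\psi_r\circ\sigma_H$ is smooth, its gradient has norm at most $1$, and $0\le\hess(\psi_r\circ\sigma_H)\le\max\{1/r,\lambda\}$.
\end{lemma}
\begin{proof}
The normal exponential map of $\partial H$ is a diffeomorphism. Hence the signed distance $\sigma$ to $\partial H$, taken positive in $H$, is smooth, and $\psi_r\circ\sigma_H=\psi_r\circ\sigma$. The eigenvalues of $\hess\sigma$ are $0$, in the direction $\grad\sigma$, and a number $\mu$. Along each normal geodesic entering $H$ we have $\mu'=-K-\mu^2$ and $\mu(0)=0$, so $0\le\mu\le\lambda$ on $H$. The eigenvalues of $\hess(\psi_r\circ\sigma)$ are $\psi_r''(\sigma)$ and $\psi_r'(\sigma)\mu$.
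\end{proof}

\section{The Riemannian AdaGrad-Norm Method}\label{sec:alg}

We consider the problem $\min_{x\in M}f(x)$ under the following assumptions.
\begin{mdframed}
\textbf{A1.} $f$ is differentiable and has $L$-Lipschitz gradient.\\
\textbf{A2.} $f$ is convex and attains its minimum $f^*$ at a point $q$.
\end{mdframed}
\begin{mdframed}
\textbf{Algorithm 1.} MAdaGrad \cite{BGLZ}.\\[0.1cm]
\textbf{Step 0.} Choose $x_0\in M$ and $\eta>0$. Put $\beta_0=0$ and $k=0$.\\[0.1cm]
\textbf{Step 1.} Put $\beta_{k+1}=\beta_k+\|\grad f(x_k)\|^2$, $\ \alpha_k=\eta/\sqrt{\beta_{k+1}}$, and
\[
x_{k+1}=\exp_{x_k}(-\alpha_k\grad f(x_k)).
\]
\textbf{Step 2.} Increase $k$ by one and return to Step 1.
\end{mdframed}

We assume $G>0$, and hence $R>0$. If a later gradient vanishes, the sequence stays at a minimizer from then on. Write
\[
h_k=f(x_k)-f^*,\qquad g_k=\|\grad f(x_k)\|,\qquad b_k=\sqrt{\beta_k},\qquad s_k=\alpha_kg_k .
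\]
The number $s_k$ is the length of step $k$, and $s_k\le s_0=\eta$. Since $s_kg_k=\eta(b_{k+1}^2-b_k^2)/b_{k+1}$,
\begin{equation}\label{eq:sg}
\eta(b_{k+1}-b_k)\le s_kg_k\le2\eta(b_{k+1}-b_k).
\end{equation}
The first lemma uses convexity to bound the stepsizes from below independently of $G$.

\begin{lemma}\label{lem:steps}
Suppose that A1 and A2 hold, and let $B$ and $S$ be given by \eqref{eq:BS}. Then
\[
\sum_{k\ge0}g_k^2\le B^2,\qquad \inf_k\alpha_k\ge\frac\eta B,\qquad \sum_{k\ge0}s_kg_k\le2\eta B,\qquad\sum_{k\ge0}s_k^2\le S .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:descent},
\begin{equation}\label{eq:one}
h_{k+1}\le h_k-s_kg_k+\tfrac L2s_k^2 .
\end{equation}
Convexity along step $k$ gives $h_{k+1}-h_k\le s_kg_{k+1}=\eta g_kg_{k+1}/b_{k+1}$. Substituting $g_k^2=b_{k+1}^2-b_k^2$ and $g_{k+1}^2=b_{k+2}^2-b_{k+1}^2$, we find
\[
b_{k+1}^2(b_{k+2}-b_k)^2-g_k^2g_{k+1}^2=(b_{k+1}^2-b_kb_{k+2})^2\ge0 .
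\]
Therefore
\begin{equation}\label{eq:rise}
h_{k+1}-h_k\le\eta(b_{k+2}-b_k).
\end{equation}

We claim that $b_k\le B$ for all $k$. This is clear if $b_k\le\eta L$ for all $k$. Otherwise let $j$ be the first index with $b_{j+1}>\eta L$. If $j\ge1$, summing \eqref{eq:rise} over $0\le k\le j-2$ gives
\[
h_{j-1}\le\Delta+\eta(b_j+b_{j-1})\le\Delta+2\eta^2L .
\]
Then \eqref{eq:one} gives $h_j\le\Delta+\frac52\eta^2L$, which also holds if $j=0$. For $k\ge j$ we have $\alpha_k<1/L$, so \eqref{eq:one} and \eqref{eq:sg} yield $h_k-h_{k+1}\ge\frac\eta2(b_{k+1}-b_k)$. Hence $b_k\le b_j+2h_j/\eta\le B$, as claimed.

The first three assertions follow from the claim and \eqref{eq:sg}. For the last one, note that $s_k^2=\eta^2(1-\beta_k/\beta_{k+1})\le\eta^2\log(\beta_{k+1}/\beta_k)$ for $k\ge1$, and that $\beta_1=G^2$.
\end{proof}

For the lower bounds we shall choose the trajectory first and the function afterwards. The next lemma says which gradients are needed.

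\begin{lemma}\label{lem:steer}
Let $M$ be a Hadamard surface, $G>0$ and $N\le\infty$. Let $y_0,\dots,y_{N+1}$ be points such that the numbers $s_k=d(y_k,y_{k+1})$ satisfy $s_0=\eta$ and $s_k<\eta$ for $k\ge1$. Define
\begin{equation}\label{eq:steer}
\alpha_k=\frac\eta G\prod_{j=1}^k\Big(1-\frac{s_j^2}{\eta^2}\Big)^{1/2},\qquad p_k=-\frac1{\alpha_k}\exp_{y_k}^{-1}y_{k+1}\qquad(0\le k\le N).
\end{equation}
If $\grad f(y_k)=p_k$ for $0\le k\le N$, then $\|\grad f(y_0)\|=G$, and Algorithm 1 started at $y_0$ generates $y_1,\dots,y_{N+1}$ with stepsizes $\alpha_0,\dots,\alpha_N$.
\end{lemma}
\begin{proof}
We have $\|p_k\|=s_k/\alpha_k$. Thus $\|p_0\|=G$, and $\eta^2\alpha_k^{-2}-\eta^2\alpha_{k-1}^{-2}=\|p_k\|^2$ for $k\ge1$. Induction gives $\beta_{k+1}=\eta^2\alpha_k^{-2}$ and $x_{k+1}=y_{k+1}$.
\end{proof}

\section{Worst-Case Complexity Bounds}\label{sec:upper}

\subsection{General Manifolds}

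Without a curvature bound, Lemma \ref{lem:trig} is unavailable. We use instead the logarithm of the length of the trajectory as a potential.

\begin{theorem}\label{thm:free}
Suppose that A1 and A2 hold. Then, for every $\epsilon>0$, Algorithm 1 satisfies
\begin{equation}\label{eq:free}
T_f(\epsilon)\le\Big(\frac{BR}\epsilon\Big)^2\exp\Big(\frac{4\eta B}\epsilon\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:series}
\sum_{k\ge1}\frac{h_k}k\le2B(R+\sqrt S),
\end{equation}
$f(x_k)\to f^*$, and $\min_{j\le k}h_j=o(1/\log k)$.
\end{theorem}
\begin{proof}
Put $\ell_k=R+\sum_{j<k}s_j$, so that $d(x_k,q)\le\ell_k$. Convexity along a minimal geodesic from $x_k$ to $q$ gives $h_k\le g_k\ell_k$.

Suppose that $h_k>\epsilon$ for all $k<T$. Then $g_k>\epsilon/\ell_k$ for these $k$, and by Lemma \ref{lem:steps}
\[
\epsilon\log\frac{\ell_T}R=\epsilon\sum_{k<T}\log\Big(1+\frac{s_k}{\ell_k}\Big)\le\sum_{k<T}s_kg_k\le2\eta B,
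\qquad
\frac{T\epsilon^2}{\ell_T^2}\le\sum_{k<T}g_k^2\le B^2 .
\]
Eliminating $\ell_T$ proves \eqref{eq:free}.

Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_{k\ge1}(k^{-1}\sum_{j<k}s_j)^2\le4\sum_{j\ge0}s_j^2$. Hence the sequence $(\ell_k/k)_{k\ge1}$ has Euclidean norm at most $2R+2\sqrt S$, and \eqref{eq:series} follows from the Cauchy--Schwarz inequality.

By \eqref{eq:one}, the sequence $h_k+\frac L2\sum_{j\ge k}s_j^2$ is nonincreasing. So $h_k$ converges, and by \eqref{eq:series} its limit is zero. Finally,
\[
\Big(\min_{j\le k}h_j\Big)\sum_{\sqrt k\le j\le k}\frac1j\le\sum_{j\ge\sqrt k}\frac{h_j}j\to0 .\qedhere
\]
\end{proof}

\subsection{Curvature Bounded from Below}

We now add the curvature assumption of \cite{BGLZ}.
\begin{mdframed}
\textbf{A3.} $K\ge\kappa$ on $M$, for some real $\kappa\le0$.
\end{mdframed}

\begin{theorem}\label{thm:curv}
Suppose that A1--A3 hold, and put $\bar R=\sqrt{R^2+S}+\hk S$. Then the iterates of Algorithm 1 satisfy $d(x_k,q)\le\bar R$ for all $k$, and for every $\epsilon>0$
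\begin{equation}\label{eq:curv}
T_f(\epsilon)\le\frac1\epsilon\sum_{k\ge0}h_k\le\Big(3L+\frac\Delta{\eta^2}\Big)\frac{\bar R^2}\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Let $d_k=d(x_k,q)$, and choose $w$ with $\exp_{x_k}w=q$ and $\|w\|=d_k$. Convexity gives $\langle-\grad f(x_k),w\rangle\ge h_k$, so Lemma \ref{lem:trig} yields
\[
d_{k+1}^2\le d_k^2-2\alpha_kh_k+(1+\hk d_k)s_k^2 .
\]
Fix $T$ and let $D=\max_{k\le T}d_k$. Summing and using Lemma \ref{lem:steps}, we obtain
\[
d_t^2+2\sum_{k<t}\alpha_kh_k\le R^2+S+\hk SD\qquad(t\le T).
\]
In particular $D^2\le R^2+S+\hk SD$, which forces $D\le\bar R$. The right-hand side is then at most $R^2+S+\hk S\bar R\le\bar R^2$. Since $\alpha_k\ge\eta/B$ and $T$ is arbitrary, $\sum_kh_k\le B\bar R^2/(2\eta)$. This is the second inequality in \eqref{eq:curv}. The first holds because $h_k>\epsilon$ for $k<T_f(\epsilon)$.
\end{proof}

\section{Sharpness of the Bounds}\label{sec:lower}

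Both constructions in this section use the same mechanism. By \eqref{eq:steer}, a step of length $s$ lowers $\log\alpha_k$ only by about $s^2/(2\eta^2)$. So the method can cover a long distance in short steps while its stepsize stays above $2/L$. In negative curvature, the points of such a path can be placed in pairwise disjoint half-planes. A convex function supported in each half-plane then sends the method to the next point, and the Hessians of these functions do not add up.

We shall use a scale invariance. If the metric is multiplied by $\lambda^2$, $f$ by $\mu\lambda^2$ and $\eta$ by $\lambda$, the iterates do not change, and $(L,G,R,\kappa,\epsilon)$ becomes $(\mu L,\mu\lambda G,\lambda R,\kappa/\lambda^2,\mu\lambda^2\epsilon)$.

\subsection{A Class of Convex Functions on the Hyperbolic Plane}

\begin{theorem}\label{thm:hyp}
Let $\kappa<0$ and $L,\eta,G>0$ satisfy $\hk\eta\ge20$ and $\hk G\le L/2000$. For every sufficiently small $\epsilon>0$, the hyperbolic plane of curvature $\kappa$ carries a smooth function $f$ satisfying A1 and A2, and a point $x_0$ with $R\le\eta$ and $\|\grad f(x_0)\|=G$, such that
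\[
T_f(\epsilon)\ge10^{-8}\,\frac{|\kappa|\eta^4L}{\epsilon}\log^2\frac{\eta L}G .
\]
\end{theorem}

For these parameters $B\le7\eta L$ and $S\le3\eta^2\log(\eta L/G)$. Hence \eqref{eq:curv} gives the reverse inequality with another absolute constant.

\begin{proof}
Rescale so that $\kappa=-1$ and $L=1$. Then $\eta\ge20$ and $\alpha_0=\eta/G\ge160^2$. We use coordinates $(u,z)\in\mathbb R^2$ in which the metric is $\cosh^2z\,du^2+dz^2$. The axis $z=0$ and the vertical lines are geodesics.

\smallskip\noindent\textbf{Step 1: the trajectory.}
Let $s=d((0,4),(2,4))\le10$, and let $N$ be the least integer with $\alpha_0(1-s^2/\eta^2)^{N/2}\le160$. Since $\sqrt{1-t}\ge e^{-t}$ on $[0,1/4]$,
\begin{equation}\label{eq:N}
N\ge\frac{\eta^2}{100}\log\frac{\alpha_0}{160}\ge\frac{\eta^2\log\alpha_0}{200}\ge20 .
\end{equation}
Put
\[
y_0=(0,4-\eta),\qquad y_k=(2k-2,4)\quad(1\le k\le N),\qquad y_{N+1}=(2N,0).
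\]
Then $s_0=\eta$, $s_k=s$ for $1\le k<N$, and $s_N\le10$. Every factor of the product in \eqref{eq:steer} lies in $[\sqrt3/2,1]$, so the choice of $N$ gives $100\le\alpha_N\le200$. In particular $0<\|p_k\|\le1/10$ for $1\le k\le N$. None of these objects depends on $\epsilon$.

\smallskip\noindent\textbf{Step 2: the function.}
Put $\delta=\epsilon/N$, $F=\delta\,\psi_1\circ\sigma_{\{u\ge0\}}$ and $f_0=G\psi_1(-z)$. Then $\grad(F+f_0)(y_0)=-G\partial_z=p_0$. For $1\le k\le N$ let $v_k=p_k-\grad F(y_k)$. We take $\epsilon$ so small that $\delta\le\|p_k\|/20$ for all these $k$. Then the angle between $v_k$ and $p_k$ is less than $0.1$.

The half-plane $U_k=\{\tanh z\ge\tanh(1)\cosh(u-2k+2)\}$ is bounded by the geodesic that meets the vertical line through $y_k$ orthogonally at height $1$. It is contained in $\{z\ge1,\ |u-2k+2|<1\}$. So the $U_k$ are pairwise disjoint and $y_{k+1}\notin U_k$.

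Consider the Klein disc model centred at $y_k$. Since $d(y_k,\partial U_k)=3$, each point outside $U_k$ has Euclidean norm at least $\tanh3$, and its direction makes an angle at most $\arccos(\tanh3)<0.1$ with $-\partial_z$. This applies to $y_{k+1}$, whose direction is $-p_k$. Hence the direction of each point outside $U_k$ makes an angle less than $0.3$ with $-v_k$. As $\tanh(3)\cos(0.3)>\tanh1$, the half-plane given in this model by
\[
H_k=\{Y:\ \langle Y,-v_k/\|v_k\|\rangle\le\tanh1\}
\]
is contained in $U_k$. At $y_k$ we have $\sigma_{H_k}=1$ and $\grad\sigma_{H_k}=v_k/\|v_k\|$. So $f_k=\|v_k\|\,\psi_{1/2}\circ\sigma_{H_k}$ satisfies $\grad f_k(y_k)=v_k$ and $f_k(y_k)=\|v_k\|/2$.

Let $f=F+f_0+\dots+f_N$. The functions $f_0,\dots,f_N$ have disjoint supports, so Lemma \ref{lem:half} gives
\[
0\le\hess f\le\delta+\max\{G,\ 2\max_k\|v_k\|\}\le1 .
\]
Also $f\ge0$, and $f$ vanishes at $q=(0,0)$, which is at distance $\eta-4$ from $y_0$.

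\smallskip\noindent\textbf{Step 3: the number of iterations.}
Start at $x_0=y_0$. By Lemma \ref{lem:steer}, $x_k=y_k$ for $k\le N+1$. We have $f(y_0)\ge G$ and $f(y_k)\ge\|p_k\|/4$ for $1\le k\le N$, and these values exceed $\epsilon$ when $\epsilon$ is small. At the points $(u,0)$ with $u\ge2$ we have $f=\delta(u-1)$ and $\grad f=\delta\partial_u$. From $y_{N+1}$ the method therefore moves along the axis, by at most $200\delta$ per step. During the next $\lfloor N/(400\delta)\rfloor$ steps, $u\ge3N/2$ and hence $f>\epsilon$. Thus $T_f(\epsilon)\ge N^2/(400\epsilon)$, and \eqref{eq:N} completes the proof.
\end{proof}

\subsection{A Class of Convex Functions on Hadamard Surfaces}

To reach the exponential bound, the gap must stay above $\epsilon$ while the iterates travel far away and the gradients become very small. We arrange this by leading the method along a logarithmic spiral on a flat cone of infinite total angle. The $i$th quarter turn has length of order $2^i$ and is covered in steps of length of order $\epsilon2^{-i}$. It adds only $\mathcal O(\epsilon)$ to $\sum_ks_k^2$, so about $1/\epsilon$ turns are possible. The disjoint half-planes are created by concentrating negative curvature near the spiral.

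In this subsection $\eta=L=1$ and $0<G<1/2$, so that $\alpha_0=1/G>2$. Put $\alpha_*=(2+\alpha_0)/2$ and choose an integer $m\ge12$ with
\begin{equation}\label{eq:m}
\Big(1+\frac1m\Big)\frac{2m+10}{(m-8)\alpha_*}\le1-\frac1m .
\end{equation}
This is possible because $\alpha_*>2$. Define
\[
A=\max\{4\alpha_0,6m\},\qquad c_0=\frac{1-\alpha_*^2/\alpha_0^2}{60m^2},\qquad D_i=\frac{2^i}8 .
\]
The constants $A$ and $c_0$ depend only on $G$. In the next lemma, $\epsilon_i$ controls the gap during the $i$th quarter turn, and $E_i$ controls the contribution of that turn to $\sum_k s_k^2$.

\begin{lemma}\label{lem:spiral}
Let $1\le n\le\infty$. Let $(\epsilon_i)_{0\le i\le n}$ be positive and nonincreasing, and let $(E_i)_{0\le i<n}$ satisfy
\[
E_i\ge16A\epsilon_i,\qquad E_{i+1}\le4E_i,\qquad\sum_{i<n}E_i\le c_0 .
\]
Then there are a Hadamard surface $M$, a smooth function $f$ satisfying A1 and A2 with $L=1$ and $f^*=0$, a point $x_0$ with $R\le1$ and $\|\grad f(x_0)\|=G$, and integers $N_i\ge2^i$, such that Algorithm 1 with $\eta=1$ and the surface have the following properties:
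\begin{enumerate}
\item[i)] $K\ge-9\sup_{i<n}(D_i/E_i)^2$;
\item[ii)] $f(x_k)>\epsilon_{i+1}$ whenever $i<n$ and $\sum_{j<i}N_j<k\le\sum_{j\le i}N_j$;
\item[iii)] if $n<\infty$, then $f(x_k)>\epsilon_n$ for $1\le k\le GD_n^2/(64\epsilon_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
a=\frac1{80},\qquad \Theta_i=\frac{i\pi}2,\qquad \delta_i=\frac{16\epsilon_i}{D_i},\qquad N_i=\Big\lfloor\frac{\pi D_i^2}{8E_i}\Big\rfloor .
\]
The $\delta_i$ are nonincreasing. The $N_i$ are nondecreasing, and $N_i\ge4^i$ because $E_i\le c_0\le1/(720m)$.

For each $i<n$, divide $[\Theta_i,\Theta_{i+1}]$ into $N_i$ equal intervals. Number all these intervals from left to right as $I_1,\dots,I_N$, where $N=\sum_{i<n}N_i\le\infty$. We say that $k$ is in \emph{stage} $i$ if $I_k\subset[\Theta_i,\Theta_{i+1}]$. Let $\theta_k$ be the midpoint of $I_k$, let $4w_k$ be its length, and put
\[
P_k=\tfrac18\,2^{2\theta_k/\pi},\qquad r_k=w_kP_k,\qquad Q_k=P_k-r_k .
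\]
In stage $i$ we have $w_k=\pi/(8N_i)\in[E_i/D_i^2,\,2E_i/D_i^2]$ and $D_i\le P_k\le2D_i$. Therefore
\begin{equation}\label{eq:r}
r_k\ge\frac{E_i}{D_i}\ge A\delta_i,\qquad\sum_{k\text{ in stage }i}r_k^2\le\pi E_i .
\end{equation}
The $w_k$ are nonincreasing, and $w_k\le128c_0\le1/(5m)$. It follows that the $Q_k$ are increasing, that $Q_k\ge\frac{59}{60}P_k>9a$, and that $r_1\le a$.

\smallskip\noindent\textbf{Step 1: the surface.}
Choose smooth functions $\xi_k:\mathbb R\to[0,1]$, supported in the interior of $I_k$, with $\xi_k=1$ on $[\theta_k-w_k,\theta_k+w_k]$. Let $M$ be the plane $\{(\rho,\theta)\in\mathbb R^2\}$ with the metric $d\rho^2+J^2d\theta^2$, where
\[
J(\rho,\theta)=a+\psi_a(\rho)+\sum_{k=1}^N\xi_k(\theta)\Big(\frac\pi{w_k}-1\Big)\psi_{r_k}(\rho-Q_k).
\]
The coordinate $\theta$ is not periodic. The sum is locally finite, so $J$ is smooth. It is convex and nondecreasing in $\rho$, and
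\[
J\ge\max\{a,\rho\},\qquad J=a\ \text{ if }\rho\le0,\qquad J=\rho\ \text{ if }2a\le\rho\le9a,\qquad J_\rho\ge1\ \text{ if }\rho\ge2a .
\]
Since $J\ge a$, the metric is complete. Since $K=-J_{\rho\rho}/J\le0$, $M$ is a Hadamard surface. The lines $\theta=\mathrm{const}$ are geodesics.

For $\rho\le2a$ we have $K\ge-1/a^2\ge-9/r_1^2$. For $\rho\ge2a$, the curvature vanishes unless $\theta\in I_k$ and $\rho\ge Q_k$ for some $k$. In that case
\begin{equation}\label{eq:K}
-K\le\frac{\pi}{w_kr_kQ_k}\le\frac9{r_k^2}.
\end{equation}
Together with \eqref{eq:r}, this proves i).

For fixed $k$, introduce the coordinates $t=\rho-P_k+r_k/\pi$ and $\phi=\pi(\theta-\theta_k)/w_k$, and let
\[
U_k=\{t>2r_k,\ |\phi|<\pi\}.
\]
On $U_k$ we have $J=\rho+(\pi/w_k-1)(\rho-P_k)=\pi t/w_k$, so the metric is $dt^2+t^2d\phi^2$. We thus identify $U_k$ with the Euclidean plane from which the closed disc of radius $2r_k$ about the origin and the negative horizontal axis have been removed. The sets $U_k$ are pairwise disjoint.

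\smallskip\noindent\textbf{Step 2: the trajectory.}
For $1\le k\le N$, let $y_k\in U_k$ be the point with $t=mr_k$ and $\phi=0$. Then $P_k\le\rho(y_k)\le P_k+mr_k$. In particular $0<\rho(y_1)\le1/4$. In the coordinates $(\rho,\theta)$, let $y_0=(\rho(y_1)-1,\theta_1)$, so that $s_0=1$. If $n<\infty$, let $y_{N+1}=(D_n,\Theta_n)$. We claim that
\begin{equation}\label{eq:s}
(m-2)r_k\le s_k\le(2m+10)r_k\qquad(1\le k\le N).
\end{equation}

Let $k<N$. Since $\theta_{k+1}-\theta_k\le4w_k$ and $2^x\le1+x$ on $[0,1]$, we have $P_{k+1}\le(1+3w_k)P_k=P_k+3r_k$. Hence $mr_{k+1}\le(m+1)r_k$. Join $y_k$ to $y_{k+1}$ by three arcs: lower $\rho$ to $Q_k$, follow the curve $\rho=Q_k$ up to $\theta=\theta_{k+1}$, and raise $\rho$ again. On the middle arc $J=Q_k$, because $Q_{k+1}\ge Q_k$. The three lengths are at most $(m+1)r_k$, $4r_k$ and $(m+5)r_k$. The same estimates hold for $k=N<\infty$, since $\Theta_n-\theta_N=2w_N$ and $P_N\le D_n\le P_N+3r_N$. This proves the upper bound.

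In the Euclidean picture of $U_k$, a ray from $y_k=(mr_k,0)$ that misses the removed disc stays in $U_k$ forever. As $y_{k+1}\notin U_k$, the geodesic from $y_k$ to $y_{k+1}$ begins with a straight segment that reaches this disc. This gives the lower bound in \eqref{eq:s}.

By \eqref{eq:s}, \eqref{eq:r} and $2m+10\le3m$,
\[
\sum_{k=1}^Ns_k^2\le9\pi m^2c_0\le1-\alpha_*^2/\alpha_0^2<1 .
\]
So \eqref{eq:steer} defines $\alpha_k$ and $p_k$, and the inequality $\prod_j(1-s_j^2)\ge1-\sum_js_j^2$ gives
\begin{equation}\label{eq:alpha}
\alpha_*\le\alpha_k\le\alpha_0\qquad(0\le k\le N).
\end{equation}
For $k\ge1$, the ray from $y_k$ in the direction $-p_k$ meets the removed disc. In the Euclidean picture this implies
\begin{equation}\label{eq:dir}
\langle p_k/\|p_k\|,\,y_k\rangle\ge\sqrt{m^2-4}\;r_k\ge(m-2)r_k .
\end{equation}

\smallskip\noindent\textbf{Step 3: a convex function that stays large along the trajectory.}
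For each integer $i$ with $0\le i\le n$, let $\Gamma_i$ be the complete geodesic through $(3a,\Theta_i)$ orthogonal to $\partial_\rho$. Let $H_i$ be the half-plane bounded by $\Gamma_i$ that contains the ray $\{\rho\ge3a,\ \theta=\Theta_i\}$. We claim that
\begin{equation}\label{eq:incl}
V_i:=\{\rho>6a,\ |\theta-\Theta_i|<\tfrac\pi3\}\ \subset\ H_i\ \subset\ V_i':=\{\rho\ge3a,\ |\theta-\Theta_i|<\tfrac\pi2\}.
\end{equation}

Follow either half of $\Gamma_i$ with unit speed from $(3a,\Theta_i)$. The geodesic equation gives $\rho''=JJ_\rho\theta'^2\ge0$, so $\rho\ge3a$ throughout. The curve is never tangent to $\partial_\rho$, since otherwise it would be a line $\theta=\mathrm{const}$. Hence $\theta$ is strictly monotone, and we can write $\rho'=\cos\vartheta$ and $J|\theta'|=\sin\vartheta$ with $0<\vartheta<\pi$. The geodesic equation becomes $\vartheta'=-J_\rho|\theta'|\le-|\theta'|$. Since $\vartheta$ starts at $\pi/2$ and stays positive, $|\theta-\Theta_i|<\pi/2$. Thus $\Gamma_i\subset V_i'$. The complement of $V_i'$ is connected, misses $\Gamma_i$, and contains the point $(0,\Theta_i)\notin H_i$. This proves the second inclusion.

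As long as $\rho\le9a$, the geodesic $\Gamma_i$ is the Euclidean line $\rho\cos(\theta-\Theta_i)=3a$. It reaches $|\theta-\Theta_i|=\pi/3$ at $\rho=6a$. By the monotonicity of $\theta$, it never enters $V_i$. Since $V_i$ is connected and meets $H_i$, the first inclusion follows.

Define
\[
F=\sum_{0\le i\le n}\delta_i\,\psi_a\circ\sigma_{H_i}.
\]
By \eqref{eq:incl}, the sum is locally finite and each point lies in at most two of the $H_i$. Moreover, $H_i$ meets the strip $\{\theta\in I_k\}$ only if $k$ is in stage $i-1$ or $i$. So \eqref{eq:K} and \eqref{eq:r} give $K\ge-9/(A\delta_i)^2$ on $H_i$. Also $A\delta_i\le r_1\le a$. By Lemma \ref{lem:half}, each term of $F$ has Hessian at most $3/A\le1/(2m)$. Consequently
\begin{equation}\label{eq:F}
0\le\hess F\le\frac1m,\qquad\|\grad F(y_k)\|\le2\delta_i\quad\text{for $k$ in stage $i$}.
\end{equation}

Let $k$ be in stage $i$, and choose $j\in\{i,i+1\}$ with $|\theta_k-\Theta_j|\le\pi/4$. On $V_j$ the metric dominates the Euclidean metric $d\rho^2+\rho^2d\theta^2$. Since $\rho(y_k)\ge D_i\ge10a$, we get
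\[
\sigma_{H_j}(y_k)\ge\min\{\rho(y_k)-6a,\ \rho(y_k)\sin(\pi/12)\}\ge D_i/4 .
\]
Therefore
\begin{equation}\label{eq:height}
F(y_k)\ge\delta_{i+1}(D_i/4-a)>\delta_{i+1}D_i/8=\epsilon_{i+1}.
\end{equation}

\smallskip\noindent\textbf{Step 4: correcting the gradients.}
For $k$ in stage $i$, let $v_k=p_k-\grad F(y_k)$. By \eqref{eq:s}, \eqref{eq:alpha}, \eqref{eq:r} and \eqref{eq:F},
\[
\|p_k\|\ge\frac{(m-2)r_k}{\alpha_0}\ge4(m-2)\delta_i\ge m\|\grad F(y_k)\| .
\]
Hence $0<\|v_k\|\le(1+1/m)\|p_k\|$, and $\nu_k=v_k/\|v_k\|$ is within distance $2/m$ of $p_k/\|p_k\|$. Then \eqref{eq:dir} gives $\langle\nu_k,y_k\rangle\ge(m-4)r_k$. In particular, $\nu_k$ has a positive horizontal component. So the closed Euclidean half-plane $\{y:\langle\nu_k,y\rangle\ge3r_k\}$ avoids both the removed disc and the removed axis, and it lies in $U_k$. It is closed in $M$, because its intersection with each set $\{\rho\le\mathrm{const}\}$ is compact. Define on $U_k$
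\[
f_k(y)=\lambda_k\Psi_{r_k}\big(\langle\nu_k,y\rangle-3r_k\big),\qquad\lambda_k=\frac{\|v_k\|}{\langle\nu_k,y_k\rangle-4r_k},
\]
and extend $f_k$ by zero. This is a smooth function on $M$, and $\grad f_k(y_k)=v_k$. Since $U_k$ is flat, \eqref{eq:s}, \eqref{eq:alpha} and \eqref{eq:m} give
\[
0\le\hess f_k\le\lambda_k\le\Big(1+\frac1m\Big)\frac{2m+10}{(m-8)\alpha_*}\le1-\frac1m .
\]

For the initial point, put $f_0=\lambda_0\Psi_{1/8}(-\rho-1/8)$, where $\lambda_0=G/(-\rho(y_0)-1/4)\le2G<1$. This function is supported in the flat region $\rho<0$, where $F$ and the other $f_k$ vanish. It satisfies $0\le\hess f_0\le1$ and $\grad f_0(y_0)=-G\partial_\rho=p_0$.

Let $f=F+\sum_{k=0}^Nf_k$. The supports of the $f_k$ are disjoint and form a locally finite family. Hence $f$ is smooth, $0\le\hess f\le1$, and $\grad f(y_k)=p_k$ for $0\le k\le N$. Also $f\ge0$, and $f$ vanishes at $q=(0,\theta_1)$, where $d(y_0,q)\le1$. Take $x_0=y_0$. By Lemma \ref{lem:steer} the method visits the points $y_k$, and \eqref{eq:height} proves ii).

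\smallskip\noindent\textbf{Step 5: the return.}
Let $n<\infty$. By ii), $f(x_k)>\epsilon_n$ for $1\le k\le N$. The ray $\{\rho\ge5a,\ \theta=\Theta_n\}$ meets no $U_k$, and by \eqref{eq:incl} it meets no $H_i$ with $i<n$. It lies on a geodesic normal to $\Gamma_n$, so $\sigma_{H_n}=\rho-3a$ on it. Thus $f=\delta_n(\rho-4a)$ and $\grad f=\delta_n\partial_\rho$ on this ray. From $x_{N+1}=(D_n,\Theta_n)$ the method moves along the ray, by at most $\delta_n/G$ per step. For
\[
0\le j\le\frac{GD_n}{4\delta_n}=\frac{GD_n^2}{64\epsilon_n}
\]
we therefore have $\rho(x_{N+1+j})\ge3D_n/4$, and hence $f(x_{N+1+j})\ge\delta_nD_n/4>\epsilon_n$. This proves iii).
\end{proof}

\subsection{The Worst-Case Complexity}

Fix $L,\eta,G>0$. For $\kappa\in[-\infty,0]$, let $W(\epsilon,\kappa)$ be the supremum of $T_f(\epsilon)$ over all manifolds with $K\ge\kappa$, all $f$ satisfying A1 and A2, and all $x_0$ with $R\le\eta$ and $\|\grad f(x_0)\|=G$. The value $\kappa=-\infty$ means that no curvature bound is imposed.

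\begin{theorem}\label{thm:main}
Suppose that $G<\eta L/2$. There are constants $c,C>0$, depending only on $G/(\eta L)$, such that for all $\kappa\in[-\infty,0]$ and all $\epsilon>0$ with $X:=\eta^2L/\epsilon\ge C$,
\[
cX\min\big\{1+|\kappa|\eta^2,\ e^{cX}\big\}\le W(\epsilon,\kappa)\le CX\min\big\{1+|\kappa|\eta^2,\ e^{CX}\big\}.
\]
The lower bound is attained by smooth functions on Hadamard surfaces.
\end{theorem}
\begin{proof}
Rescale so that $\eta=L=1$ and $X=1/\epsilon$. Then $\Delta\le1/2$, $B\le7$ and $S\le1+2\log(7/G)$. The upper bound follows from \eqref{eq:free} and \eqref{eq:curv}. For the lower bound, take $C$ so large that $\epsilon<\min\{G^2/2,\ c_0/(32A)\}$. We distinguish two cases.

\smallskip\noindent\textbf{Case 1:} $2/c_0\le\hk\le\infty$.

Let $n$ be the largest integer with $16An\epsilon\le c_0/2$ and $3D_n/\hk\le c_0/2$. Then $n\ge1$. Put $\epsilon_i=\epsilon$ and $E_i=\max\{16A\epsilon,\ 3D_i/\hk\}$. We have $E_{i+1}\le2E_i$ and
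\[
\sum_{i<n}E_i\le16An\epsilon+3D_n/\hk\le c_0 ,
\]
so Lemma \ref{lem:spiral} applies. By i), $K\ge\kappa$. By iii) and $f(x_0)\ge G^2/2>\epsilon$, we get $T_f(\epsilon)\ge GD_n^2/(64\epsilon)$. The maximality of $n$ gives
\[
2D_n=D_{n+1}\ge\min\Big\{\frac{c_0\hk}6,\ \frac18\,2^{c_0/(32A\epsilon)}\Big\}.
\]
Since $|\kappa|\ge1$, the lower bound follows.

\smallskip\noindent\textbf{Case 2:} $\hk<2/c_0$.

Here $1+|\kappa|$ is bounded in terms of $G$, so a flat example with $T_f(\epsilon)\ge G/(16\epsilon)$ suffices. On $\mathbb R^2$ take
\[
f(u,z)=4\epsilon\,\psi_{1/8}(u)+2\sqrt{G^2-16\epsilon^2}\;\Psi_{1/8}(z),\qquad x_0=(\tfrac58,\tfrac58),\qquad q=(0,0).
\]
Then $0\le\hess f\le1$, $R\le1$ and $\|\grad f(x_0)\|=G$. Each step lowers $u$ by at most $4\epsilon/G$, and $f>\epsilon$ while $u>3/8$. Hence $T_f(\epsilon)\ge G/(16\epsilon)$.
\end{proof}

The problems in Theorem \ref{thm:main} depend on $\epsilon$. Our last result shows that slow convergence also occurs on a single problem, and that \eqref{eq:series} is the only restriction on it.

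\begin{theorem}\label{thm:single}
Suppose that $0<G<\eta L/2$, and let $(\tau_k)_{k\ge1}$ be positive and nonincreasing. The following are equivalent:
\begin{enumerate}
\item[i)] $\sum_{k\ge1}\tau_k/k<\infty$;
\item[ii)] there are a manifold $M$, a function $f$ satisfying A1 and A2, a point $x_0$ with $\|\grad f(x_0)\|=G$, and $c>0$, such that Algorithm 1 has $f(x_k)-f^*\ge c\tau_k$ for all $k\ge1$.
\end{enumerate}
When they hold, $M$ can be chosen to be a Hadamard surface, with $f$ smooth and $R\le\eta$.
\end{theorem}
\begin{proof}
By \eqref{eq:series}, ii) implies i). Assume i), and rescale so that $\eta=L=1$. By Cauchy's condensation test, $\sum_i\tau_{2^i}<\infty$. Put $\epsilon_0=c\tau_1$, $\epsilon_{i+1}=c\tau_{2^i}$ and $E_i=16A\epsilon_i$, with $c>0$ so small that $\sum_iE_i\le c_0$. Apply Lemma \ref{lem:spiral} with $n=\infty$. Given $k\ge1$, choose $i$ with $\sum_{j<i}N_j<k\le\sum_{j\le i}N_j$. Since $N_j\ge2^j$, we have $k\ge2^i$. Therefore $f(x_k)>c\tau_{2^i}\ge c\tau_k$.
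\end{proof}

Taking $\tau_k=\log^{-p}(k+1)$ with $p>1$ gives one problem for which $T_f(\epsilon)\ge\exp(c'\epsilon^{-1/p})$ for some $c'>0$ and all small $\epsilon$. So without A3 there is no polynomial complexity bound valid for all $\eta$, even if its constant may depend on the problem.

\section{Conclusion}

On convex functions with Lipschitz gradient, MAdaGrad converges in value on every complete manifold and for every $\eta$. Its complexity is at most of order $(1+|\kappa|)\epsilon^{-1}$ when $K\ge\kappa$, and at most $\exp(\mathcal O(\epsilon^{-1}))$ in general. When the first stepsize exceeds $2/L$, the smaller of these two bounds is attained on surfaces, up to constants in the prefactor and in the exponent. The exponential dependence on curvature in \eqref{eq:old} therefore came from the analysis, whereas a curvature assumption cannot be dropped from a polynomial guarantee that covers every $\eta$. We have not determined the sharp dependence on $R$ when $R$ is much larger than $\eta$.

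\end{document}
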